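\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\SD}{\mathcal{S}_{\mathrm{D}}(\alpha)}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Sharp Approximate Nash Equilibria for the $M$-ary Sequential Adversarial Hypothesis Testing Game with Adaptive and Unaware Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
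\maketitle

\begin{abstract}
We study the $M$-ary sequential adversarial hypothesis testing game of Pan, Li and Tan. For an adversary that knows the hypothesis and uses one fixed channel, they found a profile from which neither player can gain more than $o(1)$ as the error level $\alpha$ tends to zero. Write $L=\log(1/\alpha)$. We allow the adversary to choose each channel as a function of the past. We construct a profile at which neither player can shift any of the $M$ expected sample sizes in its favor by more than a constant, and we prove that some profile limits the gain in payoff to $O(L^{-2})$. We determine the equilibrium payoff to order $L^{-1/2}$ through a Hamilton--Jacobi--Bellman equation. At this order, memory is useless to the adversary when $M\le3$, but it can help when $M=4$. For fixed channels, we replace $o(1)$ by $O((\log L)/L)$ and show that this order is optimal. We also find asymptotic equilibria when the adversary does not know the hypothesis, a case that was left open.
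\end{abstract}

\section{Introduction}
A sequential test collects samples until it has enough evidence to name the true hypothesis. An adversary that perturbs the samples can slow this process down. Pan, Li and Tan~\cite{pan} modeled the conflict as a zero-sum game. The decision maker must keep all error probabilities below $\alpha$ and wants to stop early. The adversary passes the samples through a channel of limited distortion and wants the test to stop late. The main theorem of~\cite{pan} gives an asymptotic Nash equilibrium of this game as $\alpha\to0^+$, together with the limiting payoff.

We are motivated by three restrictions in that theorem. First, the adversary never changes its channel, although an attacker who handles the samples can also watch them. Second, the theorem does not bound the rate at which the gain from a deviation vanishes, so a player might still gain any number of samples that is $o(\log(1/\alpha))$. Third, the adversary must know the true hypothesis. We remove all three restrictions. Throughout, $L:=\log(1/\alpha)$.

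\subsection{Related Works}
Games between a fixed-length test and an attacker were studied by Barni and Tondi~\cite{barni} and by Tondi, Barni and Merhav~\cite{tondi}. Zhang and Zou~\cite{zhang} treated a binary sequential game. Brand\~ao, Harrow, Lee and Peres~\cite{brandao} considered an adversary that picks the law of each sample from a convex set after seeing the past, and showed that this does not change the Chernoff--Stein exponent.

Apart from~\cite{pan}, the closest work is that of Modak, Bakshi, Dey and Prabhakaran~\cite{modak}. They found the sequential error exponents against the adversary of~\cite{brandao} for two hypotheses, using one fixed likelihood ratio in each direction. Their bound on the expected stopping time already has a bounded remainder. The new difficulty for $M\ge3$ is that the test must wait for the slowest of several likelihood ratios, and the adversary can steer their joint fluctuations. Fau{\ss}, Zoubir and Poor~\cite{fauss} gave sufficient conditions for a sequential test of several hypotheses to be exactly minimax. Their least favorable distributions depend on the past, as ours do, and are described implicitly together with the test. We reduce the game to $M$ separate one-player problems, at a bounded cost in samples, and then expand its value.

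For finitely many simple hypotheses, higher-order optimality goes back to Lorden~\cite{lorden}. Dragalin, Tartakovsky and Veeravalli~\cite{dtv} showed that equally close alternatives add a term of order $\sqrt L$ to the expected sample size, with the mean of a Gaussian maximum as coefficient. Liu and Song~\cite{liu} obtained related expansions for sequential multiple testing. Pollak~\cite{pollak} identified the cost, of order $\log L$, of an unknown continuous parameter.

Several of our tools are borrowed. Reverse information projections give the supermartingales that control the errors, as in~\cite{brandao,grunwald}. Exchanging minimum and maximum one round at a time is a device from online learning~\cite{abernethy}. Our test for fixed channels divides a mixture by a maximized likelihood, as in~\cite{wasserman}. The second-order analysis uses Peng's central limit theorem~\cite{peng}, and it leads to an equation akin to that of Drenska and Kohn~\cite{drenska} for prediction with expert advice.

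\subsection{Main Contributions}
We measure a profile by its \emph{gap}, the sum of the two players' largest gains from deviating. In these terms, \cite[Theorem~1]{pan} gives a gap of $o(1)$. Our contributions are the following.
\begin{itemize}
\item Against an adaptive adversary and for every $M$, we construct strategies that are optimal to within a constant number of samples under every hypothesis at once. Their gap is $O(1/L)$. We also prove that a profile with gap $O(L^{-2})$ exists (Theorem~\ref{thm:adaptive}).
\item We find the term of order $L^{-1/2}$ in the equilibrium payoff for convex distortion balls, both with and without memory. The two coefficients agree for $M\le3$ and can differ for $M=4$ (Propositions~\ref{prop:nomemory} and~\ref{prop:memory}).
\item In the original game, with no additional assumption, we attain a gap of $O((\log L)/L)$ (Theorem~\ref{thm:fixed}). This order cannot be improved, so an exact pure equilibrium need not exist at any small $\alpha$ (Proposition~\ref{prop:sharp}).
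\item We find asymptotic equilibria for an adversary that is unaware of the hypothesis, with and without memory (Proposition~\ref{prop:unaware}). This settles the first open problem of~\cite{pan}.
\end{itemize}

\subsection{Paper Outline}
Section~\ref{sec:pre} collects preliminary facts, and Section~\ref{sec:form} defines the games. Section~\ref{sec:main} states and proves the two theorems. Section~\ref{sec:unaware} treats the unaware adversary. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes. Two proofs are deferred to the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Sequential Tests}
The observations $Y_1,Y_2,\dots$ take values in an alphabet $\cX$ of finite size $K$. The empirical distribution of $Y^n$ is $\hat Q_n$, and $[M]=\{1,\dots,M\}$. A test $\Phi=(T,\delta)$ may use a private random seed that is independent of the observations. Here $T\ge1$ is a stopping time of the filtration $(\cF_n)$ generated by the seed and the observations. The decision $\delta\in[M]$ is $\cF_T$-measurable and is made only if $T<\infty$.

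We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$. We also need two elementary lemmas, the second of which is well known~\cite{brandao,grunwald}.

\begin{lemma}\label{lem:passage}
Let $0<\mu_0\le\mu\le B$. Suppose that $\Pb(\Lambda_m\le m\mu-z)\le C_0e^{-z^2/(2mB^2)}$ for all $m\ge1$ and $z\ge0$. For $x\ge0$, the first time at which $\Lambda_m\ge x$ has mean at most
\[
h(x):=x/\mu+C(1+\sqrt x),
\]
where $C$ depends only on $\mu_0$, $B$ and $C_0$.
\end{lemma}
\begin{proof}
The mean is at most $x/\mu+1+\sum_{m>x/\mu}C_0e^{-(m\mu-x)^2/(2mB^2)}$. The terms with $m\le2x/\mu$ are at most $C_0e^{-\mu(m\mu-x)^2/(4xB^2)}$, and they sum to $O(1+\sqrt x)$. The remaining terms are at most $C_0e^{-m\mu^2/(8B^2)}$.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $\cR$ be a compact convex set of fully supported distributions, and let $Q$ be fully supported. Then $D(Q\|\cdot)$ has a unique minimizer $R^Q$ on $\cR$, which is continuous in $Q$, and $\sum_yR(y)Q(y)/R^Q(y)\le1$ for every $R\in\cR$.
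\end{lemma}
\begin{proof}
Uniqueness follows from strict convexity, and continuity from uniqueness and compactness. The inequality says that the derivative of $D(Q\|(1-t)R^Q+tR)$ at $t=0$ is nonnegative.
\end{proof}

\subsection{Two Player Games}
Consider a zero-sum game in which the first player maximizes $u$. The \emph{gap} of a profile $(s_1,s_2)$ is
\[
\gap(s_1,s_2):=\sup_{s_1'}u(s_1',s_2)-\inf_{s_2'}u(s_1,s_2').
\]
A Nash equilibrium is a profile with gap zero. A family of profiles whose gaps vanish and whose payoffs converge is an asymptotic Nash equilibrium in the sense of~\cite{pan}. The payoffs of two profiles differ by at most the sum of their gaps. By the \emph{minimax theorem} we mean von Neumann's theorem for a bi-affine function on a product of two finite-dimensional compact convex sets.

\subsection{A Central Limit Theorem for Controlled Sums}
\begin{lemma}[{Peng~\cite[Theorem~5.1 and Corollary~4.10]{peng}}]\label{lem:peng}
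Let $\Theta$ be a family of laws of uniformly bounded pairs $(\xi,\zeta)\in\mathbb R^r\times\mathbb R^r$ with $\E_\theta[\xi]=0$ for all $\theta\in\Theta$. A controller that knows the past chooses the law of each $(\xi_k,\zeta_k)$ from $\Theta$. For every Lipschitz function $\varphi$,
\[
\lim_{n\to\infty}\ \sup_{\text{controllers}}\E\,\varphi\bigg(\sum_{k=1}^n\Big(\frac{\xi_k}{\sqrt n}+\frac{\zeta_k}{n}\Big)\bigg)=\psi(1,0),
\]
where $\psi$ is the unique viscosity solution of polynomial growth of
\[
\partial_t\psi=\sup_{\theta\in\Theta}\E_\theta\big[\tfrac12\xi^\top\nabla^2\psi\,\xi+\zeta\cdot\nabla\psi\big],\qquad\psi(0,\cdot)=\varphi .
\]
\end{lemma}
Peng states the result for an i.i.d.\ sequence under the sublinear expectation $\sup_\theta\E_\theta$. By backward induction, his nested expectation equals the supremum over controllers.

\section{Problem Formulation}\label{sec:form}
Under $H_i$, $i\in[M]$, a source emits i.i.d.\ samples $X_k\sim P_i$. The adversary passes $X_k$ through a channel, that is, a stochastic matrix, and the decision maker sees the output $Y_k$. The channel must belong to a nonempty compact set $\cA_i$. In~\cite{pan}, $\cA_i=\{\bA:d(P_i,P_i\bA)\le\Delta\}$ for a distortion measure $d$. Put
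\[
\cQ_i:=\{P_i\bA:\bA\in\cA_i\},\qquad\cR_i:=\bigcup_{j\ne i}\cQ_j .
\]
As in~\cite{pan}, the sets $\cQ_i$ are pairwise disjoint and their elements are fully supported. Let $B$ be the largest value of $\log(1/Q(y))$ over $y\in\cX$ and $Q\in\bigcup_i\cQ_i$. Define
\[
D_i(Q):=\min_{R\in\cR_i}D(Q\|R),\qquad D_i^*:=\min_{Q\in\cQ_i}D_i(Q)>0 .
\]

\begin{definition}[Memoryless adversary]
The adversary picks $\vec\bA=(\bA_1,\dots,\bA_M)$ from a compact set $\cS$ whose $i$-th projection is $\cA_i$. Under $H_i$ it applies $\bA_i$ to every sample.
\end{definition}

\begin{definition}[Adaptive adversary]
The sets $\cQ_i$ are convex. A \emph{policy} for $H_i$ is a map $\sigma$ from finite strings over $\cX$ to $\cQ_i$. Under $\sigma$, the conditional law of $Y_k$ given $Y^{k-1}$ is $Q_k:=\sigma(Y^{k-1})$. The adversary picks a tuple $\bs=(\sigma_1,\dots,\sigma_M)$ of policies, one for each hypothesis.
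\end{definition}

\begin{definition}[The game]
For either adversary, the decision maker picks a test from the set $\SD$ of tests whose error probability is at most $\alpha$ under every hypothesis and every strategy of that adversary. For fixed weights $\lambda_i>0$, its payoff is
\[
u:=\sum_{i=1}^M\lambda_i\frac{L}{\E_i[T]} .
\]
\end{definition}

The game of~\cite[Theorem~1]{pan} is the memoryless game with $\cS=\cA_1\times\dots\times\cA_M$, and the limiting payoff found there is $\sum_i\lambda_iD_i^*$. We admit tests with $\E_i[T]=\infty$. This only adds possible deviations, since our equilibrium tests have finite means.

\begin{remark}
Policies cover any adversary that chooses the $k$-th channel using $X^{k-1}$, $Y^{k-1}$ and its own randomness. Indeed, the law of $Y_k$ given $Y^{k-1}$ is then an average of elements of $\cQ_i$. Convexity is no loss for such an adversary, because it can realize the convex hulls by randomizing. If two hulls meet, it can make two hypotheses indistinguishable.
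\end{remark}

We write $\E_\sigma$ for expectation under a policy and $\E_Q$ for expectation under i.i.d.\ samples from $Q$. Positive constants $c,C$ may change from line to line. They depend only on the sets $\cQ_i$ and, where payoffs are involved, on the weights. All statements are for sufficiently small $\alpha$.

\section{Main Results}\label{sec:main}
We first describe the strategies for the adaptive game. Fix $i$. For $Q\in\cQ_i$ and $j\ne i$, let $R_j^Q$ minimize $D(Q\|\cdot)$ on $\cQ_j$, and put
\[
\ell_j^Q(y):=\log\frac{Q(y)}{R_j^Q(y)}\in[-B,B],\qquad\ell^Q:=(\ell_j^Q)_{j\ne i}.
\]
Inequalities between vectors are coordinatewise, and a scalar used as a vector has equal coordinates. For a policy $\sigma$ for $H_i$ and $s\in\mathbb R^{M-1}$, define
\[
S(n):=\sum_{k=1}^n\ell^{Q_k}(Y_k),\qquad\tau(s):=\inf\{n\ge0:S(n)\ge s\},\qquad V_i(s):=\sup_\sigma\E_\sigma[\tau(s)],
\]
and let $v_i:=V_i(L)$. We think of $s$ as the \emph{deficit}, the evidence still missing against each rival hypothesis. The function $V_i$ is locally bounded by~\eqref{eq:Vbound} below, and it vanishes for $s\le0$. Splitting a policy into its first move and its continuations gives
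\begin{equation}\label{eq:bellman}
V_i(s)=1+\sup_{Q\in\cQ_i}\sum_yQ(y)V_i\big(s-\ell^Q(y)\big),\qquad s\not\le0 .
\end{equation}

\emph{The adversary's strategy.} Call $Q$ \emph{greedy at} $s$ if it attains the supremum in~\eqref{eq:bellman} to within $1/L$; for $s\le0$, every $Q$ is greedy. After $n$ samples, the policy $\sigma_i^*$ plays a distribution that is greedy at $L-S(n)$.

\emph{The decision maker's strategy.} The decision maker does not know $Q_k$, so it uses a random guess. We show in Part~1 of the proof that for each $s\not\le0$ there is a finitely supported distribution $\pi_{i,s}$ on $\cQ_i$ such that
\begin{equation}\label{eq:guess}
\sum_{Q'}\pi_{i,s}(Q')\sum_yQ(y)V_i\big(s-\ell^{Q'}(y)\big)\le V_i(s)-1+\frac1L\qquad\text{for all }Q\in\cQ_i .
\end{equation}
For each $i$, the test keeps a deficit that starts at $s_0=b:=L+\log(M-1)$. At time $k$ it draws $Q_k'\sim\pi_{i,s_{k-1}}$ and sets $s_k=s_{k-1}-\ell^{Q_k'}(Y_k)$. Let $T_i$ be the first $k$ with $s_k\le0$. The test $\Phi^*$ stops at $T^*:=\min_iT_i$ and accepts a minimizing index. Neither $\Phi^*$ nor $\bs^*$ depends on the weights.

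\emph{The second-order coefficients.} For $Q\in\cQ_i$, let $\Sigma(Q)$ be the covariance matrix of $\ell^Q(Y)$ under $Y\sim Q$, and let $Z^Q\sim\mathcal N(0,\Sigma(Q))$. Put
\[
g_j(Q):=D(Q\|R_j^Q)-D_i^*\ge0,\qquad J(Q):=\{j\ne i:g_j(Q)=0\}.
\]
For $\beta>0$, let $\psi_{i,\beta}$ be the viscosity solution of polynomial growth of
\begin{equation}\label{eq:hjb}
\partial_t\psi=\max_{Q\in\cQ_i}\Big\{\tfrac12\tr\big(\Sigma(Q)\nabla^2\psi\big)-\beta\,g(Q)\cdot\nabla\psi\Big\},\qquad\psi(0,x)=\max_{j\ne i}x_j .
\end{equation}
With the convention $\max\emptyset=-\infty$, define
\begin{equation}\label{eq:kappa}
\kappa_i:=\lim_{\beta\to\infty}\psi_{i,\beta}(1,0),\qquad\kappa_i^\circ:=\max_{Q\in\cQ_i}\E\Big[\max_{j\in J(Q)}Z_j^Q\Big].
\end{equation}
The proofs show that both quantities exist and that $0\le\kappa_i^\circ\le\kappa_i<\infty$.

\begin{theorem}\label{thm:adaptive}
In the game with an adaptive adversary, the following hold.
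\begin{enumerate}
\item[(a)] We have $\Phi^*\in\SD$, and for every $i\in[M]$,
\[
\sup_{\sigma_i}\E_{\sigma_i}[T^*]\le v_i+C,\qquad\inf_{\Phi\in\SD}\E_{\sigma_i^*}[T]\ge v_i-C .
\]
Consequently $\gap(\Phi^*,\bs^*)\le C/L$.
\item[(b)] For each choice of weights there is a profile with $\gap(\Phi^\dagger,\bs^\dagger)\le C/L^2$.
\item[(c)] We have $v_i=L/D_i^*+\kappa_i(D_i^*)^{-3/2}\sqrt L+o(\sqrt L)$. The payoff at either profile is
\begin{equation}\label{eq:value}
\sum_{i=1}^M\lambda_i\Big(D_i^*-\kappa_i\sqrt{D_i^*/L}\Big)+o(L^{-1/2}).
\end{equation}
\end{enumerate}
\end{theorem}

In the memoryless game, the sets $\cQ_i$ need not be convex and $\cS$ need not be a product, so we use a different test. Let $W(y^n)$ be the average of $Q^n(y^n)$ over $Q$ uniform on the probability simplex. Define
\begin{equation}\label{eq:mixture}
T_i^\circ:=\inf\Big\{n\ge1:W(Y^n)\ge\frac1\alpha\max_{R\in\cR_i}R^n(Y^n)\Big\}.
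\end{equation}
The deterministic test $\Phi^\circ$ stops at $T^\circ:=\min_iT_i^\circ$ and accepts the smallest minimizing index. Let $\vec\bA^\circ$ minimize $u(\Phi^\circ,\cdot)$ on $\cS$ to within $1/L$.

\begin{theorem}\label{thm:fixed}
In the game with a memoryless adversary and any compact $\cS$, the following hold.
\begin{enumerate}
\item[(a)] We have $\Phi^\circ\in\SD$. For every $\Phi\in\SD$ and every $Q\in\bigcup_i\cQ_i$,
\[
\E_Q[T^\circ]\le\E_Q[T]+C\log L,\qquad\big|\E_Q[T^\circ]-L/D_i(Q)\big|\le C\sqrt L\quad\text{if }Q\in\cQ_i.
\]
Consequently $\gap(\Phi^\circ,\vec\bA^\circ)\le C(\log L)/L$, and
\[
u(\Phi^\circ,\vec\bA^\circ)=\min_{\vec\bA\in\cS}\sum_{i=1}^M\lambda_iD_i(P_i\bA_i)+O(L^{-1/2}).
\]
\item[(b)] If $\cS$ is a product and the sets $\cQ_i$ are convex, this payoff equals~\eqref{eq:value} with $\kappa_i^\circ$ in place of $\kappa_i$.
\end{enumerate}
\end{theorem}

For a product set $\cS$, Theorem~\ref{thm:fixed}(a) recovers the equilibrium payoff of~\cite[Theorem~1]{pan} and adds a rate, which Proposition~\ref{prop:sharp} shows to be optimal. Theorem~\ref{thm:adaptive} shows that, for convex sets, the same limiting payoff survives an adaptive adversary. Under $H_i$, memory is worth $(\kappa_i-\kappa_i^\circ)(D_i^*)^{-3/2}\sqrt L+o(\sqrt L)$ samples. The next result, proved in Appendix~\ref{app:nomemory}, lists cases in which it is worth less.

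\begin{proposition}\label{prop:nomemory}
Let the sets $\cQ_1,\dots,\cQ_M$ be convex, and fix $i$.
\begin{enumerate}
\item[(a)] If only one of the functions $g_j$ has a zero on $\cQ_i$, then $v_i=L/D_i^*+O(1)$, and a constant policy forces $\E_i[T]\ge v_i-C$ for all $\Phi\in\SD$.
\item[(b)] If $M\le3$, or if each $g_j$ has at most one zero on $\cQ_i$, then $\kappa_i=\kappa_i^\circ$. The latter condition holds when $d$ is the KL divergence.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
The proof has four parts. We analyze $\Phi^*$, bound the best response to a known policy, reduce the gap to $O(L^{-2})$, and finally expand $v_i$.

\emph{Part 1: The test $\Phi^*$.} Under any policy for $H_i$, the increments of $S_j$ lie in $[-B,B]$ and have conditional mean at least $D_i^*$. By the Azuma--Hoeffding inequality, Lemma~\ref{lem:passage} applies to $\min_jS_j(m)$ with $\mu=D_i^*$ and $C_0=M$. Hence
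\begin{equation}\label{eq:Vbound}
V_i(s)\le h\big(\max_js_j^+\big),\qquad L/B\le v_i\le CL .
\end{equation}
Given the past up to a finite stopping time $T$, the later samples again follow a policy. Therefore
\begin{equation}\label{eq:restart}
\E_\sigma[\tau(s)]\le\E_\sigma[T]+\E_\sigma\Big[h\big(\max_j(s_j-S_j(T))^+\big)\Big].
\end{equation}
Taking $T=\tau(s')$ gives
\begin{equation}\label{eq:lip}
\E_\sigma[\tau(s)]\le\E_\sigma[\tau(s')]+h(\|s-s'\|_\infty),\qquad|V_i(s)-V_i(s')|\le h(\|s-s'\|_\infty).
\end{equation}

We now prove~\eqref{eq:guess}. The vectors $a^{Q'}:=(V_i(s-\ell^{Q'}(y)))_{y\in\cX}$, $Q'\in\cQ_i$, form a bounded set. Let $\mathcal C$ be its closed convex hull. By the minimax theorem and~\eqref{eq:bellman},
\[
\min_{a\in\mathcal C}\max_{Q\in\cQ_i}Q\cdot a=\max_{Q\in\cQ_i}\min_{a\in\mathcal C}Q\cdot a\le\sup_{Q\in\cQ_i}Q\cdot a^Q=V_i(s)-1 .
\]
Some finite convex combination of the vectors $a^{Q'}$ is within $1/L$ of the minimizer in each coordinate. Its weights define $\pi_{i,s}$. The test can reach only countably many deficits, so no question of measurability arises.

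Suppose that $H_j$ is true and that $i\ne j$. Consider the guesses $Q_k'$ made for $H_i$. By Lemma~\ref{lem:proj}, the process $\exp\sum_{k\le n\wedge T_i}\ell_j^{Q_k'}(Y_k)$ is a supermartingale under every policy for $H_j$. It reaches $e^b$ if $T_i<\infty$, so this event has probability at most $\alpha/(M-1)$. Summing over $i\ne j$ shows that $\Phi^*\in\SD$.

Suppose now that $H_i$ is true. Given the earlier samples and guesses, $Q_k'$ and $Y_k$ are independent, with laws $\pi_{i,s_{k-1}}$ and $Q_k\in\cQ_i$. By~\eqref{eq:guess}, the process $V_i(s_{n\wedge T_i})+(1-1/L)(n\wedge T_i)$ is a supermartingale. With~\eqref{eq:Vbound} and~\eqref{eq:lip}, this gives
\[
\E_{\sigma_i}[T^*]\le\E_{\sigma_i}[T_i]\le\frac{V_i(b)}{1-1/L}\le v_i+C .
\]

\emph{Part 2: Best responses and the policy $\sigma_i^*$.} The first lemma shows that $\E_\sigma[\tau(L)]$ is the cost of a known policy, up to a constant.

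\begin{lemma}\label{lem:response}
Every $\Phi\in\SD$ and every policy $\sigma$ for $H_i$ satisfy $\E_\sigma[T]\ge\E_\sigma[\tau(L)]-C$. Conversely, for every $\bs$ there is a test in $\SD$ with $\E_{\sigma_i}[T]\le\E_{\sigma_i}[\tau(L)]+C$ for all $i$.
\end{lemma}
\begin{proof}
We may assume that $\E_\sigma[T]<\infty$. For $j\ne i$, let $\sigma^j$ be the policy for $H_j$ that plays $R_j^{\sigma(y^{k-1})}$ after the history $y^{k-1}$. The likelihood ratio of $\sigma$ to $\sigma^j$ on $\cF_n$ is $e^{S_j(n)}$. Hence
\[
\E_\sigma[e^{-S_j(T)};\delta=i]\le\alpha,\qquad\E_\sigma[e^{-S_j(T)}]\le1 .
\]
Using $x^+\le e^x$, we obtain
\[
\E_\sigma[(L-S_j(T))^+]\le\E_\sigma[e^{L-S_j(T)};\delta=i]+L\,\Pb_\sigma(\delta\ne i)+\E_\sigma[e^{-S_j(T)}]\le2+\alpha L\le3 .
\]
The first claim now follows from~\eqref{eq:restart}.

For the second claim, run the test of Part~1 with the guesses $Q_k'=\sigma_i(Y^{k-1})$ for each $i$. The error analysis is unchanged. Under $\sigma_i$ we have $T\le\tau(b)$, and~\eqref{eq:lip} applies.
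\end{proof}

\begin{lemma}\label{lem:greedy}
Let $\sigma$ be a policy for $H_i$. Let $m$ be the expected number of times $n<\tau(L)$ at which $Q_{n+1}$ is not greedy at $L-S(n)$. Then $\E_\sigma[\tau(L)]\ge v_i-C(1+m)$.
\end{lemma}
\begin{proof}
The process $V_i(L-S(n))$ starts at $v_i$ and equals $0$ at time $\tau(L)$. By~\eqref{eq:lip}, its increments are bounded by $h(B)$. At a greedy step it decreases in conditional mean by at most $1+1/L$. Optional stopping gives $v_i\le(1+1/L)\E_\sigma[\tau(L)]+h(B)m$. Finally, $\E_\sigma[\tau(L)]\le CL$.
\end{proof}

The two lemmas, with $m=0$, give $\E_{\sigma_i^*}[T]\ge v_i-C$ for all $\Phi\in\SD$. Put $f(t):=\sum_i\lambda_iL/t_i$ and $v:=(v_i)_i$. Then
\[
\gap(\Phi^*,\bs^*)\le f(v-C)-f(v+C)=O(1/L),
\]
which proves (a).

\emph{Part 3: A profile with gap $O(L^{-2})$.} By (a), all relevant vectors of expected sample sizes lie within a bounded distance of $v$. On that scale $f$ is affine up to $O(L^{-2})$, so we can use a saddle point of a linearized game.

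Identify a test with the array $\Pb(T=n,\delta=i\mid Y^n=y^n)$. Every nonnegative array whose sum along each infinite sequence is at most $1$ arises from a test. Error probabilities and expected stopping times are affine and lower semicontinuous in the array, for the product topology. In particular, $\SD$ is compact and convex.

Let $t(\Phi,\bs):=(\E_{\sigma_i}[T])_i$ and $\bar t_i(\Phi):=\sup_{\sigma_i}\E_{\sigma_i}[T]$. The function $\inf_{\bs}u(\Phi,\bs)=f(\bar t(\Phi))$ is upper semicontinuous. Let $\Phi^\dagger$ maximize it on $\SD$, and put $t^\dagger:=\bar t(\Phi^\dagger)$. By (a), $t^\dagger\ge v-C$ and $f(t^\dagger)\ge f(v+C)$. These two bounds force $L/t_i^\dagger\ge L/v_i-O(1/L)$ for each $i$, so
\begin{equation}\label{eq:tdagger}
\|t^\dagger-v\|_\infty\le C .
\end{equation}
Let $w:=-\nabla f(t^\dagger)$, whose coordinates lie in $[c/L,C/L]$. Since $f$ is convex and $f(\bar t(\Phi))\le f(t^\dagger)$, we have $w\cdot\bar t(\Phi)\ge w\cdot t^\dagger$ for all $\Phi\in\SD$.

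The continuous functions $\Phi\mapsto\sup_{\bs}\sum_iw_i\E_{\sigma_i}[T\wedge n]$ increase to $w\cdot\bar t(\Phi)$ as $n\to\infty$. By compactness, one of them exceeds $w\cdot t^\dagger-L^{-2}$ on all of $\SD$. For this $n$, the laws of $Y^n$ under policies for $H_i$ form a compact set. That set is convex, because the conditional laws of a mixture are averages of elements of $\cQ_i$. The minimax theorem therefore yields $\bs^\dagger$ such that
\begin{equation}\label{eq:linear}
w\cdot\big(t(\Phi,\bs^\dagger)-t^\dagger\big)\ge-L^{-2}\qquad\text{for all }\Phi\in\SD .
\end{equation}

Apply~\eqref{eq:linear} to the test that Lemma~\ref{lem:response} provides for $\bs^\dagger$. With~\eqref{eq:tdagger}, we get
\[
\sum_iw_i\big(v_i-\E_{\sigma_i^\dagger}[\tau(L)]\big)\le C/L .
\]
Every term is nonnegative, so $\E_{\sigma_i^\dagger}[\tau(L)]\ge v_i-C$ for each $i$.

Now take any $\Phi\in\SD$ and put $x:=t(\Phi,\bs^\dagger)-t^\dagger$. By Lemma~\ref{lem:response} and~\eqref{eq:tdagger}, $x\ge-C_1$ for a constant $C_1$. Let $x_i':=\min\{x_i,C_2\}$, where $C_2:=C_1\sum_iw_i/\min_iw_i=O(1)$. If $x'\ne x$, then $w\cdot x'\ge0$ by the choice of $C_2$. If $x'=x$, then $w\cdot x'\ge-L^{-2}$ by~\eqref{eq:linear}. The second derivatives of $f$ are $O(L^{-2})$ within a bounded distance of $t^\dagger$. Hence
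\[
u(\Phi,\bs^\dagger)\le f(t^\dagger+x')\le f(t^\dagger)-w\cdot x'+CL^{-2}\le f(t^\dagger)+(C+1)L^{-2}.
\]
Since $f(t^\dagger)=\inf_{\bs}u(\Phi^\dagger,\bs)$, this proves (b).

\emph{Part 4: Expansion of $v_i$.} Fix $i$ and write $D:=D_i^*$. Let $\xi^Q(y):=\E_Q[\ell^Q]-\ell^Q(y)$. For a policy and a horizon $n$, define
\[
N_j:=\frac1{\sqrt n}\sum_{k=1}^n\xi_j^{Q_k}(Y_k),\qquad G_j:=\frac1n\sum_{k=1}^ng_j(Q_k),\qquad F_\beta:=\max_{j\ne i}(N_j-\beta G_j).
\]
Then $\E[N_j^2]\le B^2$ and $0\le G_j\le B$. By Lemma~\ref{lem:peng},
\begin{equation}\label{eq:soft}
\lim_{n\to\infty}\sup_\sigma\E_\sigma[F_\beta]=\psi_{i,\beta}(1,0).
\end{equation}
The limit is nonincreasing in $\beta$. A constant policy $Q$ with $J(Q)\ne\emptyset$ shows that it is at least $\E[\max_{j\in J(Q)}Z_j^Q]\ge0$. Thus $\kappa_i$ exists.

Call a policy \emph{tight} if $J_n:=\bigcap_{k\le n}J(Q_k)$ is nonempty for every history. For such a policy, let $F_\infty:=\max_{j\in J_n}N_j$, and note that $F_\infty\le F_\beta$. The next lemma converts the penalty in~\eqref{eq:soft} into an exact constraint. Its proof is in Appendix~\ref{app:round}.

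\begin{lemma}\label{lem:round}
We have $\lim_{n\to\infty}\sup_{\sigma\text{ tight}}\E_\sigma[F_\infty]=\kappa_i$.
\end{lemma}

Take $n:=\lfloor L/D-L^{2/3}\rfloor$. Then $\gamma:=L-nD$ is of order $L^{2/3}$, and
\[
L-S_j(n)=\gamma+\sqrt nN_j-nG_j .
\]
If $\sqrt n\ge\beta$, it follows that
\[
\max_j(L-S_j(n))^+\le(\gamma+\sqrt nF_\beta)^+\le\gamma+\sqrt nF_\beta+nF_\beta^2/\gamma .
\]
Use~\eqref{eq:restart} with $T=n$, together with the concavity of $h$. For every policy, we get
\begin{equation}\label{eq:upper}
D\,\E_\sigma[\tau(L)]\le L+\sqrt n\,\E_\sigma[F_\beta]+C_\beta L^{1/3},
\end{equation}
where $C_\beta$ may depend on $\beta$ but not on the policy.

For the lower bound, take a tight policy and let it repeat $Q_n$ after time $n$. If $\tau(L)\le n$, then $\sum_{k\le\tau(L)}\xi_j^{Q_k}(Y_k)\le-\gamma$ for $j\in J_n$. By the maximal Azuma--Hoeffding inequality, this has probability at most $Me^{-cL^{1/3}}$. On $\{\tau(L)>n\}$, let $j\in J_n$ attain $F_\infty$. After time $n$, $S_j$ is a random walk with drift exactly $D$, so Wald's identity gives
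\[
D\,\E_\sigma[\tau(L)-n\mid Y^n]\ge L-S_j(n)=\gamma+\sqrt nF_\infty .
\]
Since $|\sqrt nF_\infty|\le2Bn$, we conclude that
\begin{equation}\label{eq:lower}
D\,\E_\sigma[\tau(L)]\ge L+\sqrt n\,\E_\sigma[F_\infty]-o(1).
\end{equation}

Combine~\eqref{eq:upper} with~\eqref{eq:soft}, letting first $L$ and then $\beta$ tend to infinity. Combine~\eqref{eq:lower} with Lemma~\ref{lem:round}. Together they give $Dv_i=L+\kappa_i\sqrt{L/D}+o(\sqrt L)$. Both profiles have payoff $f(v)+O(1/L)$, which is~\eqref{eq:value}. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The proof has three parts.

\emph{Part 1: The test $\Phi^\circ$.} Suppose that the samples are i.i.d.\ from $R\in\cQ_j$. A wrong decision requires the martingale $W(Y^n)/R^n(Y^n)$ to reach $1/\alpha$. Hence $\Phi^\circ\in\SD$.

Fix $i$ and $Q\in\cQ_i$, and define
\[
\Lambda_n:=\min_{R\in\cR_i}\sum_{k=1}^n\log\frac{Q(Y_k)}{R(Y_k)},\qquad\nu(x):=\inf\{n\ge0:\Lambda_n\ge x\}.
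\]
We have $\Lambda_n\ge nD_i(Q)-nB\|\hat Q_n-Q\|_1$. Hoeffding's inequality, applied to each subset of $\cX$, gives $\Pb_Q(\|\hat Q_n-Q\|_1\ge\epsilon)\le2^Ke^{-n\epsilon^2/2}$. So Lemma~\ref{lem:passage} applies with $\mu=D_i(Q)$. A minimum of sums is at least the sum of the minima, so for every finite stopping time $T$,
\begin{equation}\label{eq:restart2}
\E_Q[\nu(x)]\le\E_Q[T]+\E_Q\big[h((x-\Lambda_T)^+)\big].
\end{equation}
Wald's identity for the $R$ that attains $D_i(Q)$ gives the first inequality in
\begin{equation}\label{eq:first}
L/D_i(Q)\le\E_Q[\nu(L)]\le L/D_i(Q)+C\sqrt L .
\end{equation}

The mixture $W$ gives equal mass to each of the at most $(n+1)^K$ type classes and is uniform within each class. Thus $W(y^n)\ge(n+1)^{-K}Q^n(y^n)$. Hence $T_i^\circ\le n$ whenever $\Lambda_n\ge L+K\log(n+1)$. Let $n_1:=\lceil4L/D_i^*\rceil$. For $n\ge n_1$ this level is at most $nD_i^*/2$, so $\Pb_Q(T_i^\circ>n)\le Ce^{-cn}$. For $n<n_1$, the event $T_i^\circ>n$ implies $\nu(L+K\log n_1)>n$. Summing over $n$ and using~\eqref{eq:restart2} with $T=\nu(L)$, we obtain
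\begin{equation}\label{eq:ach}
\E_Q[T_i^\circ]\le\E_Q[\nu(L+K\log n_1)]+C\le\E_Q[\nu(L)]+C\log L .
\end{equation}

\emph{Part 2: A lower bound for every test.} Let $\Phi\in\SD$. The minimizer in $\Lambda_n$ can be chosen as a function of the letter counts of $Y^n$. So there is a set $\cR'\subseteq\cR_i$ of at most $(n_1+1)^K$ elements that contains a minimizer for every string of length at most $n_1$. Let $E:=\{T\le n_1,\ \delta=i\}$. By a change of measure,
\[
\E_Q[e^{L-\Lambda_T};E]\le e^L\sum_{R\in\cR'}\Pb_R(E)\le|\cR'| .
\]
Jensen's inequality then gives $\E_Q[(L-\Lambda_T)^+;E]\le\log(1+|\cR'|)\le C\log L$.

Outside $E$, the quantity $(L-\Lambda_{T\wedge n_1})^+$ is at most $L+n_1B$. There it vanishes unless the test errs or $\Lambda_{n_1}<L$, which has probability at most $\alpha+Ce^{-cL}$. Applying~\eqref{eq:restart2} at time $T\wedge n_1$ yields
\begin{equation}\label{eq:conv}
\E_Q[T]\ge\E_Q[\nu(L)]-C\log L .
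\end{equation}
The two bounds on $\E_Q[T^\circ]$ in (a) follow from~\eqref{eq:first}--\eqref{eq:conv}. They imply, uniformly in $\vec\bA\in\cS$ and $\Phi\in\SD$,
\[
u(\Phi,\vec\bA)\le u(\Phi^\circ,\vec\bA)+\frac{C\log L}{L},\qquad u(\Phi^\circ,\vec\bA)=\sum_i\lambda_iD_i(P_i\bA_i)+O(L^{-1/2}).
\]
The choice of $\vec\bA^\circ$ completes the proof of (a).

\emph{Part 3: The convex case.} For a constant policy, the lower bound in Lemma~\ref{lem:response} uses only constant policies $\sigma^j$, so it holds for $\Phi^\circ$. The test constructed in that lemma is admissible in the memoryless game, so (a) applies to it. Hence $\E_Q[T^\circ]=\E_Q[\tau(L)]+O(\log L)$ uniformly in $Q$.

By Lemma~\ref{lem:proj}, $\Sigma$ and $g$ are continuous. The central limit theorem for triangular arrays, applied along convergent sequences in $\cQ_i$, shows that
\[
\E_Q[F_\beta]\to\E\max_j\big(Z_j^Q-\beta g_j(Q)\big)\qquad\text{uniformly on }\cQ_i .
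\]
As $\beta\to\infty$, these continuous limits decrease to $\E\max_{j\in J(Q)}Z_j^Q$. By compactness, the maximum $\kappa_i^\circ$ is attained and their maxima decrease to it. A constant policy attaining $\kappa_i^\circ$ is tight. Thus~\eqref{eq:upper} and~\eqref{eq:lower} give
\[
D_i^*\sup_{Q\in\cQ_i}\E_Q[T^\circ]=L+\kappa_i^\circ\sqrt{L/D_i^*}+o(\sqrt L).
\]
Since $\cS$ is a product, the adversary maximizes each expected sample size separately. This proves (b).
\end{proof}

\section{Extension to the Adversary Non-awareness Setting}\label{sec:unaware}
Suppose now that the adversary does not know the hypothesis. Its channels must lie in the set $\hat\cA:=\bigcap_i\cA_i$, assumed nonempty, and it must follow the same rule under all hypotheses. A memoryless unaware adversary picks one $\bA\in\hat\cA$. An adaptive unaware adversary picks a map from past observations to $\hat\cA$. In this section we take $\cQ_i:=\{P_i\bA:\bA\in\hat\cA\}$, and all derived quantities refer to these sets. In particular,
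\begin{equation}\label{eq:exponent}
D_i(P_i\bA)=\min_{j\ne i}\min_{\bA'\in\hat\cA}D(P_i\bA\|P_j\bA').
\end{equation}

\begin{proposition}\label{prop:unaware}
For every $M\ge2$, the following hold.
\begin{enumerate}
\item[(a)] Against the memoryless unaware adversary, $\Phi^\circ$ belongs to a profile with gap $O((\log L)/L)$ and limiting payoff $\min_{\bA\in\hat\cA}\sum_i\lambda_iD_i(P_i\bA)$.
\item[(b)] Let $\hat\cA$ be convex. Against the adaptive unaware adversary, $\Phi^*$ belongs to a profile with gap $O(1/L)$ and payoff~\eqref{eq:value}. The limiting payoff is $\sum_i\lambda_i\min_{\bA\in\hat\cA}D_i(P_i\bA)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) is Theorem~\ref{thm:fixed}(a) with $\cS=\{(\bA,\dots,\bA):\bA\in\hat\cA\}$.

For (b), an unaware strategy induces a policy under each $H_i$, and every single policy is induced by some unaware strategy. So $\SD$ is the same as in Theorem~\ref{thm:adaptive}, and $\E_i[T^*]\le v_i+C$. It remains to find one unaware strategy that forces $\E_i[T]\ge v_i-C$ for all $i$.

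Let $\bA^{(k)}$ denote the channel used at time $k$. After $n$ samples, the adversary finds an index $\hat\imath$ for which $\cQ_{\hat\imath}$ is nearest to $\hat Q_n$; for $n=0$ it takes $\hat\imath=1$. It chooses $\bA^{(n+1)}$ so that $P_{\hat\imath}\bA^{(n+1)}$ is greedy, for $V_{\hat\imath}$, at the deficit
\[
L-\sum_{k\le n}\ell^{P_{\hat\imath}\bA^{(k)}}(Y_k).
\]
Under $H_i$, the average $n^{-1}\sum_{k\le n}P_i\bA^{(k)}$ lies in $\cQ_i$, and it differs from $\hat Q_n$ by an average of bounded martingale differences. The sets $\cQ_j$ are a positive distance apart, so $\hat\imath\ne i$ with probability at most $Ce^{-cn}$. The induced policy therefore has $O(1)$ non-greedy steps in expectation. Lemmas~\ref{lem:response} and~\ref{lem:greedy} complete the proof.
\end{proof}

Thus, for a given convex channel set, ignorance of the hypothesis costs an adaptive adversary only a bounded number of samples. A memoryless adversary must instead compromise between the hypotheses.

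\begin{remark}
For $M=2$, \cite[Section~V]{pan} gives two bounds that do not match. Its achievability expression replaces the divergence in~\eqref{eq:exponent} by $\max\{D(P_i\bA\|P_j\bA'),D(P_i\bA\|P_i\bA')\}$. By Theorem~\ref{thm:fixed}(a), no admissible test has an exponent larger than~\eqref{eq:exponent}. That expression is therefore achievable only where it coincides with~\eqref{eq:exponent}.
\end{remark}

\section{Examples}\label{sec:ex}
We give two examples. The first shows that memory can help, and the second shows that the rate in Theorem~\ref{thm:fixed} is optimal. In both, $\cS$ is a product and we specify the sets $\cQ_i$ directly. This stays within the model of~\cite{pan}. Choose $P_i\in\cQ_i$, and let two distinct distributions be at distance $\Delta$ if they lie in the same $\cQ_i$, and at distance $2\Delta$ otherwise. This is a metric, and its ball of radius $\Delta$ about $P_i$ is $\cQ_i$.

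\subsection{Three Sensors with Adversarial Correlations}
Let $\cX=\{-1,1\}^3$ and $M=4$. Under $H_4$ no sensor has a positive mean. Under $H_j$, $j\le3$, sensor $j$ has a large mean. Specifically,
\begin{align*}
\cQ_4&=\{Q:\ Q\ge\tfrac1{16},\ \E_Q[y_k]\le0\text{ for }k=1,2,3\},\\
\cQ_j&=\{R:\ R\ge\tfrac1{32},\ \E_R[y_j]\ge\tfrac12,\ \E_R[y_k]\le0\text{ for }k\ne j\}.
\end{align*}

\begin{proposition}\label{prop:memory}
In this example, $\kappa_4>\kappa_4^\circ=a\sqrt{21/(8\pi)}$, where $a:=\frac12\log3$.
\end{proposition}
\begin{proof}
Let $Q\in\cQ_4$ and $R\in\cQ_j$. The chain rule, applied to coordinate $j$, gives $D(Q\|R)\ge\frac12\log\frac43$. Equality holds exactly when $\E_Q[y_j]=0$ and $R(y)=Q(y)(1+y_j/2)$. In that case $\xi_j^Q(y)=ay_j$.

For $r=(r_{12},r_{13},r_{23})\ge0$ with sum $1/2$, define
\[
Q_r(y):=\frac18\Big(1-\sum_{j<k}r_{jk}y_jy_k\Big)\in\cQ_4 .
\]
The distribution $Q_r(y)(1+y_j/2)$ is at least $1/32$ at each point. It gives $y_j$ mean $1/2$ and gives each other coordinate a nonpositive mean, so it lies in $\cQ_j$. Hence $D_4^*=\frac12\log\frac43$ and $J(Q_r)=\{1,2,3\}$.

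The range of three numbers is half the sum of their pairwise distances. So a centered Gaussian vector in $\mathbb R^3$ satisfies
\begin{equation}\label{eq:three}
\E\max_jZ_j=\frac1{\sqrt{8\pi}}\sum_{j<k}\sqrt{\operatorname{Var}(Z_j-Z_k)} .
\end{equation}
Every $Q\in\cQ_4$ has $\E_Q[(y_1+y_2+y_3)^2]=1+8Q(y_1=y_2=y_3)\ge2$, and therefore $\sum_{j<k}\E_Q[y_jy_k]\ge-1/2$. If $|J(Q)|=3$, the three variances in~\eqref{eq:three} thus sum to at most $7a^2$. By the Cauchy--Schwarz inequality, \eqref{eq:three} is at most $a\sqrt{21/(8\pi)}$, with equality at $Q_{\bar r}$ for $\bar r=(\frac16,\frac16,\frac16)$. If $|J(Q)|\le2$, the mean of the maximum is at most $a\sqrt{2/\pi}$, which is smaller. This determines $\kappa_4^\circ$.

Now let $r'=(\frac12,0,0)$ and $\chi_r(x):=\E\max_j(x_j+Z_j^{Q_r}/\sqrt2)$. Consider the following tight policy. It plays $Q_{\bar r}$ for $\lfloor n/2\rfloor$ steps and computes $x=n^{-1/2}\sum_{k\le n/2}\xi^{Q_k}(Y_k)$. It then plays $Q_r$ for the $r\in\{\bar r,r'\}$ with the larger $\chi_r(x)$. Let $X:=Z^{Q_{\bar r}}/\sqrt2$. The central limit theorem holds uniformly over $1$-Lipschitz test functions, so Lemma~\ref{lem:round} gives
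\[
\kappa_4\ge\E\max\{\chi_{\bar r}(X),\chi_{r'}(X)\},\qquad\text{whereas}\qquad\kappa_4^\circ=\E[\chi_{\bar r}(X)].
\]
As $z\to\infty$, $\chi_r(0,0,-z)\to a\sqrt{(1+r_{12})/(2\pi)}$. So $\chi_{r'}>\chi_{\bar r}$ on a nonempty open set. The covariance of $X$ is nonsingular, so this set has positive probability, and $\kappa_4>\kappa_4^\circ$.
\end{proof}

In words, once one rival hypothesis is far ahead in being refuted, the adversary puts all the available negative correlation on the other two.

This example also matters in the memoryless game. The uniform distribution minimizes $D_4(\cdot)$, so it is a valid equilibrium choice in~\cite[Theorem~1]{pan}. For it, \eqref{eq:three} equals $a\sqrt{18/(8\pi)}<\kappa_4^\circ$. By~\eqref{eq:upper} and Part~3 of the proof of Theorem~\ref{thm:fixed}, $\Phi^\circ$ then earns at least $cL^{-1/2}$ more than the equilibrium payoff. Every profile that makes this choice therefore has a gap of order at least $L^{-1/2}$.

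\subsection{A Memoryless Game with No Exact Equilibrium}
Let $M=2$ and $K=3$, and let $R$ be uniform. With $D:=1/10$, take $\cQ_2=\{R\}$ and $\cQ_1=\{Q:D(Q\|R)=D\}$. The latter set is a closed curve in the interior of the simplex. A strategy of the adversary amounts to a point of $\cQ_1$.

\begin{proposition}\label{prop:sharp}
In this memoryless game, every profile $(\Phi,Q)$ has gap at least $c(\log L)/L$.
\end{proposition}
\begin{proof}
We first find a deviation for the adversary. It exploits the cost of an unknown parameter, as in~\cite{pollak}. Choose $m=\lfloor L^{1/4}\rfloor$ points $Q^{(1)},\dots,Q^{(m)}$ of $\cQ_1$ at pairwise $\ell_1$ distance at least $2c_0/m$, for a constant $c_0>0$. We claim that one of them, $Q'$, satisfies
\begin{equation}\label{eq:devA}
D\,\E_{Q'}[T]\ge L+\tfrac14\log L-C .
\end{equation}
We may assume that $T$ has finite mean under each of them. The events $E_k:=\{\delta=1,\ \|\hat Q_T-Q^{(k)}\|_1<c_0/m\}$ are disjoint, so $\Pb_R(E_k)\le\alpha/m$ for some $k$. Let $Q':=Q^{(k)}$ and $n_0:=L/(2B)$. A change of measure gives $\Pb_{Q'}(T\le n_0,\delta=1)\le e^{Bn_0}\alpha=\sqrt\alpha$. Hence
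\[
\Pb_{Q'}(E_k^c)\le\alpha+\sqrt\alpha+\sum_{n>n_0}8e^{-nc_0^2/(2m^2)}=O(1/L).
\]
Wald's identity and data processing give $D\,\E_{Q'}[T]\ge\Pb_{Q'}(E_k)\log(m/\alpha)-\log2$. This proves~\eqref{eq:devA}.

Next we find a deviation $\Phi'$ for the decision maker. In a first stage, run $\Phi$ in parallel with the rule that accepts $H_1$ when $Q^n(Y^n)/R^n(Y^n)\ge1/\alpha$. The first rule to stop gives a provisional verdict, which is wrong with probability at most $2\alpha$ under every strategy. In a second stage, run $\Phi^\circ$ on fresh samples and adopt its decision. In this stage, replace the threshold $1/\alpha$ in~\eqref{eq:mixture} by $4$ for the provisional verdict and by $2/\alpha$ for the other hypothesis. By Ville's inequality, the final error probability is at most $2\alpha/4+\alpha/2=\alpha$.

By~\eqref{eq:first} and~\eqref{eq:ach}, the second stage has mean length $O(1)$ after a correct verdict and $O(L)$ after a wrong one. Therefore $\E_Q[T']\le L/D+C$ and $\E_R[T']\le\E_R[T]+C$. Also, $\E_R[T]\ge cL$ by~\eqref{eq:first} and~\eqref{eq:conv}. With~\eqref{eq:devA}, we obtain
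\[
\gap(\Phi,Q)\ge u(\Phi',Q)-u(\Phi,Q')\ge\frac{\lambda_1D\log L}{4L}-\frac CL .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}
We have solved the $M$-ary sequential game against an adaptive adversary up to a bounded number of samples, and we have computed its payoff to second order. For the memoryless game of~\cite{pan}, the smallest gap that can be guaranteed in general has order exactly $(\log L)/L$. In both models we also obtained asymptotic equilibria for an unaware adversary.

Several questions remain. First, the profile in Theorem~\ref{thm:adaptive}(b) comes from a compactness argument, and we do not know whether the adaptive game always has a profile with gap zero. Second, our tests for the adaptive game are randomized, and we do not know whether deterministic tests do as well. Third, the proofs use a finite alphabet and known distributions. General alphabets and the setting with training sequences proposed in~\cite{pan} are not treated here.

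\appendices
\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
The upper limit is at most $\kappa_i$, by~\eqref{eq:soft} and $F_\infty\le F_\beta$. For the lower limit, we simulate a nearly optimal policy for $F_\beta$ and follow it closely with a tight one. Norms in this appendix are Euclidean.

Fix $\epsilon\in(0,1)$ and a large $\beta$, and put $\eta:=\beta^{-1/2}$. For $I\subseteq[M]\setminus\{i\}$, let $g_I:=\sum_{j\in I}g_j$, and let $\cM_I$ be the zero set of $g_I$ in $\cQ_i$. Continuity and compactness give two facts. If $\cM_I=\emptyset$, then $g_I\ge c_1$ for a constant $c_1>0$. If $\cM_I\ne\emptyset$, then for each $\tilde Q\in\cQ_i$ there are $Q\in\cM_I$ and a coupling of $\tilde Y\sim\tilde Q$ and $Y\sim Q$ such that
\begin{equation}\label{eq:couple}
\E\|\xi^{\tilde Q}(\tilde Y)-\xi^Q(Y)\|^2\le\epsilon^2+C_\epsilon\,g_I(\tilde Q),
\end{equation}
where $C_\epsilon$ does not depend on $\beta$. To see this, take a nearest point $Q$ and a maximal coupling. The left side is bounded, and it tends to zero uniformly as $g_I(\tilde Q)\to0$.

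For large $n$, \eqref{eq:soft} provides a policy with $\E[\tilde F_\beta]\ge\kappa_i-\epsilon$. Tildes mark the quantities that belong to this policy. Define
\[
I_k:=\Big\{j\ne i:\sum_{r\le k}g_j(\tilde Q_r)\le\eta n\Big\}.
\]
These sets decrease in $k$, the set $I_k$ is determined by $\tilde Y^{k-1}$, and
\begin{equation}\label{eq:budget}
\sum_{k\le n}g_{I_k}(\tilde Q_k)\le M\eta n .
\end{equation}
Let $m:=\lfloor M\eta n/c_1\rfloor+1$, which is less than $n$ for large $\beta$ and $n$. Then $\cM_{I_m}\ne\emptyset$. Otherwise each of the first $m$ terms in~\eqref{eq:budget} would be at least $c_1$, which is impossible.

We discard the first $m$ steps. Let
\[
\tilde N':=n^{-1/2}\sum_{m<k\le n}\xi^{\tilde Q_k}(\tilde Y_k),\qquad F':=\max_j(\tilde N_j'-\beta\tilde G_j).
\]
Then
\begin{equation}\label{eq:prefix}
\E[F']\ge\kappa_i-\epsilon-C\sqrt{m/n}.
\end{equation}
Fix a value of $\tilde Y^m$ for which~\eqref{eq:prefix} holds conditionally, and condition on it from now on. We have $I_m\ne\emptyset$. Otherwise $\E[F']\le C-\sqrt\beta$, which contradicts~\eqref{eq:prefix} for large $\beta$.

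We now define the new policy, labeling its $n$ steps $m+1,\dots,m+n$. Pick any $Q_m\in\cM_{I_m}$. For $m<k\le n$, proceed as follows.
\begin{itemize}
\item If $I_k\ne\emptyset$, play the distribution $Q_k\in\cM_{I_k}$ that~\eqref{eq:couple} assigns to $\tilde Q_k$. This is possible because $\cM_{I_k}\supseteq\cM_{I_m}$. After seeing $Y_k$, draw the simulated sample $\tilde Y_k$ from its conditional law under the coupling.
\item If $I_k=\emptyset$, play $Q_k=Q_{k-1}$ and draw $\tilde Y_k\sim\tilde Q_k$ independently.
\end{itemize}
In the last $m$ steps, repeat $Q_n$. Let $I$ be the last nonempty set among $I_m,\dots,I_n$. Every distribution played lies in $\cM_I$. Conditioning on the auxiliary randomness thus shows that the new policy is a mixture of tight policies.

Define
\[
N':=n^{-1/2}\sum_{m<k\le n}\xi^{Q_k}(Y_k),\qquad\Xi:=n^{-1/2}\sum_{m<k\le n}\mathbf 1\{I_k\ne\emptyset\}\big(\xi^{\tilde Q_k}(\tilde Y_k)-\xi^{Q_k}(Y_k)\big).
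\]
The terms of $\Xi$ are martingale differences. By~\eqref{eq:couple} and~\eqref{eq:budget}, $\E\|\Xi\|^2\le\epsilon^2+C_\epsilon M\eta$.

Let $j$ attain the maximum in $F'$. If $j\in I_n$, then $I=I_n$ and $F'\le\tilde N_j'=N_j'+\Xi_j$. If $j\notin I_n$, then $\tilde G_j>\eta$ and $F'\le\|\tilde N'\|-\sqrt\beta$. In both cases,
\[
F'\le\max_{j\in I}N_j'+\|\Xi\|+\big(\|\tilde N'\|+\|N'\|-\sqrt\beta\big)^+ .
\]
The last term has mean at most $C/\sqrt\beta$, because $\tilde N'$ and $N'$ have bounded second moments. The final $m$ steps change the mean of the maximum by at most $C\sqrt{m/n}$. Hence some tight policy satisfies
\[
\E[F_\infty]\ge\kappa_i-\epsilon-\sqrt{\epsilon^2+C_\epsilon M\eta}-C/\sqrt\beta-C\sqrt{m/n}.
\]
Since $m/n\to M\eta/c_1$, the lemma follows on letting $n\to\infty$, then $\beta\to\infty$, and then $\epsilon\to0$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:nomemory}}\label{app:nomemory}
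Write $D:=D_i^*$ and $\xi_{j,k}:=\xi_j^{Q_k}(Y_k)$.

For (a), let $g_l$ be the function that has a zero, so that $g_j\ge c$ for $j\ne l$. Under any policy, let $T$ be the first $m$ with $mD-\sum_{k\le m}\xi_{l,k}\ge L$. Optional stopping gives $D\,\E[T]\le L+3B$. We have $S_l(T)\ge L$, and for $j\ne l$,
\[
L-S_j(T)\le\sup_{m\ge0}\Big(\sum_{k\le m}(\xi_{j,k}-\xi_{l,k})-cm\Big).
\]
The right side is nonnegative and has bounded mean, by the Azuma--Hoeffding inequality. So~\eqref{eq:restart} gives $v_i\le L/D+C$. Conversely, if $g_l(Q)=0$, Wald's identity gives $\E_Q[\tau(L)]\ge L/D$. Lemma~\ref{lem:response} completes the proof of (a).

For (b), by Lemma~\ref{lem:round} it suffices to show that $\E[F_\infty]\le\kappa_i^\circ+o(1)$ uniformly over tight policies. If each $g_j$ has at most one zero, a tight policy is constant up to time $n$ and equals one of finitely many distributions. The central limit theorem then gives the bound.

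This condition holds for a KL ball. Indeed, $g_j$ is convex and $D(P_i\|\cdot)$ is strictly convex. The midpoint $Q$ of two distinct zeros would thus be a zero with $D(P_i\|Q)<\Delta$. A small move from $Q$ toward $R_j^Q$ would stay in $\cQ_i$ and make $g_j$ negative, which is impossible.

It remains to treat $M\le3$. If no $Q$ has $|J(Q)|=2$, then $J_n=J(Q_1)$ is a fixed singleton and $\E[F_\infty]=0$. Otherwise, call the two rival indices $j$ and $l$. Let $\rho^2$ be the largest variance of $Z_j^Q-Z_l^Q$ over $Q$ with $|J(Q)|=2$, so that $\kappa_i^\circ=\rho/\sqrt{2\pi}$. Let $T\le n$ be the length of the initial run of steps with $|J(Q_k)|=2$. This is a stopping time, because $Q_{k+1}$ is known at time $k$. If $T<n$, then $J_n=J(Q_{T+1})$ is a singleton known at time $T$, and the later increments of that coordinate have conditional mean zero. Hence
\[
\E[F_\infty]\le\frac1{\sqrt n}\E\max\Big\{\sum_{k\le T}\xi_{j,k},\sum_{k\le T}\xi_{l,k}\Big\}=\frac1{2\sqrt n}\E\Big|\sum_{k\le T}(\xi_{j,k}-\xi_{l,k})\Big| .
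\]
Apply Lemma~\ref{lem:peng} with $\varphi(x)=|x|/2$ and $\zeta=0$. Let $\Theta$ consist of the point mass at $0$ and the laws of $\xi_j^Q-\xi_l^Q$ with $|J(Q)|=2$. The equation is $\partial_t\psi=\frac12\rho^2(\partial_x^2\psi)^+$. It is solved by the convex function $\psi(t,x)=\frac12\E|x+\rho\sqrt tZ|$, where $Z$ is standard normal. Since $\psi(1,0)=\rho/\sqrt{2\pi}=\kappa_i^\circ$, the proof is complete.\hfill$\square$

\end{document}
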